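# A Short Proof of the Surrogate Policy Gradient Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A tutoring agent can exploit prior knowledge by replacing the reward in policy gradient with a score that depends on the current policy. The surrogate policy gradient theorem of Zhang and Goh says that this biased update still reaches the target actions, provided that they always score highest. This paper proves the theorem from one inequality, used twice. The inequality shows that the largest softmax weight diverges, and that every non-target weight stays below a fixed fraction of it, up to a constant. The proof covers every step size and every target set. It also settles a limit step left open in the original argument: the iteration can stall, but only at a discontinuity of the score. Such stalling is possible under the printed hypotheses, and never occurs for the scores of bootstrapped policy gradient.

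## KEYWORDS

Reinforcement Learning; Multi-armed Bandit; Softmax Policy; Surrogate Gradient; Convergence

## 1 INTRODUCTION

An online tutoring system has to find suitably difficult questions in a large bank, using only a few answers from each student. A known difficulty ranking helps, since one answer then carries information about many questions [7]. Zhang and Goh [10] built this information into policy gradient [9] and called the result bootstrapped policy gradient (BPG). Its expected update replaces each reward with a policy-dependent score. Their main result [10, Theorem 3.1] states that the policy converges to the target actions if these always have the highest scores.

The proof in [10] has three parts. An induction shows that the target remains the most probable action. A case analysis then identifies the stationary policies with this property. Finally, a separate comparison shows that the target probability increases at each step. The argument takes for granted that the increase ends at a stationary policy. We know of no other proof for general policy-dependent scores.

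Much more is known for fixed rewards. Agarwal et al. [1] proved convergence of softmax policy gradient from any initialization. Mei et al. [6] derived a rate from smoothness and a Łojasiewicz inequality, and Liu et al. [4] removed the restriction on the step size. Short Lyapunov arguments were given by Walton [8] in continuous time and by Lattimore [3] for sampled updates with a small step size. These analyses rely on an objective function or on fixed reward gaps. A surrogate gradient need not have either.

Several of our ingredients come from these works. The monotonicity of the weight differences is in [10]. For a single target, our starting inequality is a rearrangement of the familiar formula for the drift of a weight difference (see [3]), and it is related to the variables $e^{-w_k}$ used for gradient flow in [2]. Conservation of the sum of the weights, and divergence of the weights, are standard tools [1, 3, 5]. Pooling the target weights through convexity appears in [3]. The step we have not seen elsewhere is to compare a non-target weight with a *fraction* of the target weight, so that divergence of the weights alone implies convergence of the policy. No cited result is needed in our proofs.

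The paper has three contributions. The first is a short and complete proof of the theorem, which also allows the targets to have different scores. The second is a check that BPG cannot stall, which completes the guarantee for its expected update in difficulty adaptation. The third is a set of examples showing that the assumptions left implicit in the original statement cannot be dropped.

## 2 BACKGROUND

### 2.1 Problem Formulation

The actions are numbered $1,\dots,A$. A nonempty set $S$ of them is the *target set*. We assume that some action lies outside $S$, since otherwise there is nothing to prove. A weight vector $w\in\mathbb R^A$ defines the softmax policy

$$\pi_k(w)=\frac{e^{w_k}}{\sum_j e^{w_j}}.$$

Each action has a real score $f_k(w)$. We omit the argument $w$ when it is clear. The hypothesis of [10] is the following.

**Condition C.1.** For all $i\in S$ and $k\notin S$, we have $f_i\ge f_k$, and the inequality is strict whenever $0<\pi_k<1$ and $\pi_i\ne0$.

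At finite weights all probabilities lie strictly between 0 and 1. Hence C.1 gives $f_i>f_k$ throughout $\mathbb R^A$, and this is all we use. The scores need not be defined at policies with a zero probability.

### 2.2 Surrogate Policy Gradient

The surrogate gradient is $u=\sum_j f_j\nabla_w\pi_j$. Since $\partial\pi_j/\partial w_k=\pi_j(\mathbf 1[j=k]-\pi_k)$, its coordinates are

$$u_k=\pi_k(f_k-\bar f),\qquad\text{where }\bar f=\sum_j\pi_jf_j. \tag{1}$$

For a step size $\alpha>0$, policy optimization is the iteration

$$w^{t+1}=w^t+\alpha\,u(w^t),\qquad w^0_1=\dots=w^0_A. \tag{2}$$

We write $\pi^t=\pi(w^t)$ and $u^t=u(w^t)$. This is the setting of the proof in [10, Appendices A and B]: the gradient is exact, the weights are the parameters, and the initial policy is uniform.

By Eq (1), $\sum_k u_k=0$, so the sum of the weights is constant. A policy with full support has exactly one weight vector with this sum, and it is *stationary* if $u$ vanishes there. Our results hold however stationarity is defined for the remaining policies.

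## 3 WEIGHT-BASED ANALYSIS

### 3.1 Motivation

To show that the target probability increases is not enough, because it might increase to a limit below 1. The natural remedy is to study the limiting policy. That policy lies on the boundary of the simplex in the case of interest, and there the score gaps may vanish or blow up. BPG scores, for example, can be unbounded (Section 4). We therefore work with the weights and never examine a boundary policy.

### 3.2 Relative Growth of the Weights

Suppose for the moment that there is one target, denoted $*$. By Eq (1), the change in a weight is proportional to its probability times its advantage $f_k-\bar f$. The target has the largest advantage. So a non-target weight grows at most $\pi_k/\pi_*$ times as fast as the target weight.

After one step this ratio equals some $\rho<1$, and it never rises again. From then on, action $k$ gains at most $\rho$ for each unit that the target gains. If the weights diverge at all, action $k$ falls infinitely far behind. For several targets, the same reasoning applies to their average weight.

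### 3.3 Convergence Analysis

**Theorem 3.1.** *(Surrogate Policy Gradient Theorem) Let $f$ satisfy C.1, and run Eq (2) with any $\alpha>0$. Then*

$$\pi_k^t\to0\quad\text{for every }k\notin S, \tag{3}$$

*unless the iteration stalls, meaning that the weights accumulate at a point $\bar w\in\mathbb R^A$ where $u(\bar w)\neq0$ and $f$ is discontinuous. In particular:*

1. *For arbitrary $f$, if the policy converges to a stationary policy, then that policy is supported on $S$.*
2. *For $f$ continuous on $\mathbb R^A$, Eq (3) always holds.*

The whole proof is in Appendix A. Item (1) is the conclusion as argued in [10], where convergence means arrival at a stationary policy. It needs no regularity. Item (2) shows that convergence to the target set really takes place. The exception for stalling cannot be removed by any proof, since C.1 alone does not imply Eq (3) (Proposition 5.1).

The monotonicity established in [10] also follows, again without regularity. There the targets share one score, so their weights remain equal to a common value $w_*^t$. Our proof shows that $w_k^t-w_*^t$ strictly decreases for each $k\notin S$. Hence the probability of each target, $1/(|S|+\sum_{k\notin S}e^{w_k^t-w_*^t})$, strictly increases.

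## 4 DIFFICULTY ADAPTATION

In BPG, each action $i$ has a reward $r_i$, a set $\mathcal X_i^+$ of presumably better actions, and a set $\mathcal X_i^-$ of presumably worse ones. These do not depend on the weights. The BPG score [10] is

$$f_k=\sum_i\Big(h_i^+\mathbf 1[k\in\mathcal X_i^+]-h_i^-\mathbf 1[k\in\mathcal X_i^-]\Big),\qquad h_i^\pm=\frac{\pi_i|r_i|}{\sum_{j\in\mathcal X_i^\pm}\pi_j}, \tag{4}$$

where $h_i^\pm=0$ if the corresponding set is empty. Every remaining denominator is positive on $\mathbb R^A$. Thus every BPG score is continuous, and C.1 alone guarantees Eq (3).

In difficulty adaptation, question $i$ has a grade $g_i$, which is a strictly decreasing function of its difficulty. The targets are the questions with a prescribed grade $G$, and $r_i=-|g_i-G|$. If $g_i>G$, then $\mathcal X_i^+$ contains the strictly harder questions and $\mathcal X_i^-$ the strictly easier ones. If $g_i<G$, the two sets are exchanged.

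Condition C.1 holds here, as observed in [10]. The terms of Eq (4) with $i\in S$ vanish, because $r_i=0$. For $i\notin S$, every target lies in $\mathcal X_i^+$ and outside $\mathcal X_i^-$, so it receives the largest possible term $h_i^+$. A non-target $k$ misses the term $h_k^+>0$, because $k\notin\mathcal X_k^+$. Hence the expected BPG update converges to the suitable questions for every step size.

It matters that continuity is required only at finite weights. With three questions of increasing difficulty and $S=\{1\}$, Eq (4) gives $f_3=-|r_2|\pi_2/\pi_3$. This score has no continuous extension to the closed simplex.

## 5 LIMITS OF GENERALIZATION

The printed statement in [10] mentions neither regularity nor initialization, and it writes the weights as functions $w(\theta)$ of a parameter. One may therefore ask whether a broader reading than Theorem 3.1 is true. Each of the three broader readings fails, as shown in Appendix B.

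**Proposition 5.1.** *(Counterexamples) For every $\alpha>0$, Eq (3) can fail under C.1 in each of the following situations:*

1. *The iteration is Eq (2), and the score is bounded but discontinuous.*
2. *The score is constant and the initial policy is uniform, but the gradient is taken through a smooth parameterization $w(\theta)$.*
3. *The score is a polynomial in the policy and the weights are the parameters, but the initial policy is not uniform.*

The initialization can nevertheless be relaxed. Appendix A uses only that no non-target weight starts above the average target weight.

## 6 DISCUSSION AND CONCLUSION

The surrogate policy gradient theorem follows from one comparison between coordinates of the gradient. A single one-line induction replaces both the auxiliary proposition and the monotonicity argument of [10]. The classification of stationary policies disappears, together with its boundary cases. The passage to the limit, which [10] leaves open, needs only the fact that a convergent sequence has vanishing increments. Unlike the analyses for fixed rewards, the proof uses no objective function, smoothness estimate or uniform gap.

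Like the original theorem, the result concerns the exact surrogate gradient. It makes no claim about updates computed from a single sampled action.

## APPENDIX

## A PROOF OF THEOREM 3.1

*Proof.* For a vector $x\in\mathbb R^A$, let $x_*=\frac1{|S|}\sum_{i\in S}x_i$. Let $\varphi=\sum_{i\in S}\pi_if_i\big/\sum_{i\in S}\pi_i$ be the mean score of the targets. By C.1, $\varphi$ exceeds every non-target score, so $\varphi>\bar f$. Fix $k\notin S$. At every $w\in\mathbb R^A$, Eq (1) gives

$$u_*=\pi_*(\varphi-\bar f)>0,\qquad u_k<\pi_k(\varphi-\bar f)\le e^{w_k-w_*}\,u_*. \tag{5}$$

The last step is $\pi_k/\pi_*\le e^{w_k-w_*}$, which holds by convexity of the exponential.

**The weight of $k$ lags behind.** Since $w_k^0\le w_*^0$, Eq (5) gives $u_k^0<u_*^0$, so $\rho:=e^{w_k^1-w_*^1}<1$. Whenever $e^{w_k^t-w_*^t}\le\rho$, Eq (5) gives $u_k^t<\rho u_*^t<u_*^t$, so the same bound holds at time $t+1$. Hence $w_k^t-\rho w_*^t$ decreases for $t\ge1$, starting from some value $C$. With $M^t=\max_jw_j^t\ge w_*^t$, we obtain

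$$\pi_k^t\le e^{w_k^t-M^t}\le e^{C-(1-\rho)M^t}\qquad(t\ge1).$$

Thus Eq (3) holds if $M^t\to\infty$.

**The largest weight diverges, or the iteration stalls.** Suppose that $M^t\not\to\infty$. Along a subsequence the weights are then bounded above, and also below because their sum is constant. So they have an accumulation point $\bar w$. The sequence $w_*^t$ is increasing by Eq (5), so it converges to $\bar w_*$, and its increments $\alpha u_*^t$ tend to 0. But $u_*(\bar w)>0$ by Eq (5). Hence $u$, and therefore $f$, is discontinuous at $\bar w$, and the iteration stalls.

In a stalled run, the only possible limit of $\pi^t$ is the non-stationary policy $\pi(\bar w)$, which gives item (1). A continuous score cannot stall, which gives item (2). □

## B PROOF OF PROPOSITION 5.1

*Proof.* In each example $S=\{1\}$, and C.1 holds on the whole closed simplex by inspection.

**Discontinuous score.** Take $A=2$ and $f_2=0$. Let $f_1=(2/3-\pi_1)/\alpha$ if $\pi_1<2/3$, and $f_1=1$ otherwise. One step raises $w_1-w_2$ by $2\alpha\pi_1\pi_2f_1\le\alpha f_1/2$. As a function of $w_1-w_2$, the probability $\pi_1$ has derivative $\pi_1\pi_2\le1/4$. So while $\pi_1<2/3$, one step raises it by at most $(2/3-\pi_1)/8$. Starting from $1/2$, it stays below $2/3$ forever.

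**General parameterization.** Take $A=2$, $f=(1,0)$ and $w(\theta)=(\theta^3,0)$, which represents every policy with full support. The surrogate gradient in $\theta$ is $3\theta^2\pi_1\pi_2$. It vanishes at the uniform policy $\theta=0$, so the iteration never moves.

**Non-uniform initialization.** Take $A=3$, $f=(1+\pi_1^2,\,1,\,0)$ and $w^0=(-3,0,0)$. Then $\bar f=1-\pi_3+\pi_1^3$, so

$$0<u_1\le\pi_1^3+\pi_1\pi_3,\qquad u_2=\pi_2(\pi_3-\pi_1^3).$$

Consider the ratios

$$p=\frac{\pi_1}{\pi_2}=e^{w_1-w_2},\qquad q=\frac{\pi_1^3}{\pi_2^2\pi_3}=e^{3w_1-2w_2-w_3}.$$

Both start below $1/10$. While both are below $1/10$, we have $u_1\le\frac15\pi_2\pi_3$ and $u_2\ge\frac9{10}\pi_2\pi_3$, so $4u_1<u_2$. One step then changes $\log p$ by $\alpha(u_1-u_2)<0$. Since $u_3=-u_1-u_2$, it changes $\log q$ by $\alpha(4u_1-u_2)<0$. By induction, $\pi_1^t<1/10$ for all $t$. □
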